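# A Zero-One Law for Brownian-Volterra Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Brownian-Volterra network is a linear combination of the iterates of a Brownian path under the operator $V_gf(x)=\int_0^{g(x)}f$. We determine when a single draw of the path yields a universal approximator. For maps $g$ that are concave near $0$ and analytic near $1$, with $0<g'(1)<1$, this happens with probability one if
$$\sum_{n\ge 0} g'(1)^{n/2}\log\frac1{g^{-n}(1/2)}=\infty,$$
and with probability zero otherwise. If $g(x)\asymp x^\alpha$ near $0$, the condition reads $g'(1)\ge\alpha^2$. When the series converges, no finite number of independent Brownian paths suffices, even in cases where a Baire-generic path does. The same series decides whether the generalized eigenfunctions of $V_g$ are complete.

**Keywords:** Universal Approximation, Brownian-Volterra Networks, Random Activation Functions, Cyclic Vectors, Quasi-Analyticity.

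**Mathematics Subject Classification (2020):** 47A16, 47G10, 41A30, 60J65, 68T07.

## 1 Introduction

The universal approximation theorems of [3] and [6] begin with one activation function and show that a family of its transforms has dense span. In [9], Kratsios proposed generating the transforms with a dynamical system and choosing the activation function at random. His concrete instance is the Brownian-Volterra network [9, Example 4.6]. Its activation function is a Brownian path, and its generator is the Volterra composition operator $V_g$.

The guarantee offered in [9, Theorem 4.4] is that each open set is reached with positive probability. The favourable event depends on the open set. However, an activation function is drawn once and then used for every target, so we ask:

*What is the probability that the architecture which has actually been drawn is a universal approximator?*

Equivalently, is a Brownian path a cyclic vector for $V_g$? We show that the probability is zero or one, according to the convergence of an explicit series. For example, it is one for $g(x)=2\sqrt x/(1+\sqrt x)$ and zero for $g(x)=3\sqrt x/(1+2\sqrt x)$.

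The closest earlier work is that of Montes-Rodríguez, Rodríguez-Martínez and Shkarin [12], who showed that the cyclic behaviour of $V_g$ on $L^p$ is governed by $g$ near $0$ and $1$. We credit to them the link between the orbit of the constant function and the generalized eigenfunctions, and the role of the product $g'(0)g'(1)$. Proposition 2.7 and Theorem 4.1 below adapt those ideas to the uniform norm. Domanov [4] proved that the eigenfunctions are complete for $g(x)=x^\alpha$ and incomplete for $g(x)=1-(1-x)^{1/\alpha}$, using explicit formulas; see also [1]. To our knowledge, neither the cyclicity of a Brownian path nor an exact completeness criterion for a general class of maps has been obtained before. Our main contribution is Theorem 2.1. Its negative half must use the randomness, since it holds for many operators that do have cyclic vectors.

### 1.1 Brownian-Volterra Networks

Write $C_0[0,x_0]$ for the continuous real functions on $[0,x_0]$ that vanish at $0$, with the uniform norm, and put $C_0\triangleq C_0[0,1]$.

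**Assumption 1.1.** The map $g$ is an increasing homeomorphism of $[0,1]$ with $g(x)>x$ on $(0,1)$. Moreover:

(i) $g$ is $C^1$ on $(0,1]$, with $g'>0$ there,

(ii) $g$ is concave near $0$,

(iii) $g$ extends analytically to a neighbourhood of $1$, and $b\triangleq g'(1)<1$.

This assumption is in force throughout. With $g^{-n}$ the $n$-th iterate of $g^{-1}$, set
$$Vf(x)\triangleq\int_0^{g(x)}f(s)\,ds,\qquad \Sigma(g)\triangleq\sum_{n\ge0}b^{n/2}\log\frac1{g^{-n}(1/2)} .$$

**Definition 1.2 (Brownian-Volterra Networks).** Let $B=(B^1,\dots,B^d)$ be a standard Brownian motion in $\mathbb R^d$. The associated Brownian-Volterra networks are the elements of
$$\mathcal{NN}^{g,d}\triangleq\operatorname{span}\{V^nB^i: n\ge0,\ 1\le i\le d\}\subseteq C_0 .$$

For $d=1$, this is the architecture of [9, Example 4.6], with pointwise addition as its networking function.

**Remark 1.3.** In [9], $V$ is described as hypercyclic on $C_0$. This cannot hold for the uniform norm, since $\|V\|\le1$. The hypercyclicity results of [5, 12] concern uniform convergence on compact subsets of $[0,1)$. Our zero-one law is the same in both topologies.

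**Remark 1.4 (Conventions).** We write $\lambda\triangleq1/b$. Measures are finite signed Borel measures. The letters $C,c$ denote positive constants that may change from line to line.

### 1.2 Organization of Paper

Section 2 states the zero-one law and proves its positive half. Section 3 proves the converse. Section 4 compares Brownian activation functions with generic ones. Two technical lemmas are proved in Appendix A.

## 2 Universal Approximation via Quasi-Analyticity

### 2.1 The Zero-One Law

**Theorem 2.1 (Zero-One Law).** For every $d\ge1$, the following hold almost surely.

(i) If $\Sigma(g)=\infty$, then $\mathcal{NN}^{g,d}$ is dense in $C_0$.

(ii) If $\Sigma(g)<\infty$, then for every $x_0\in(0,1]$ the closure of $\mathcal{NN}^{g,d}|_{[0,x_0]}$ has infinite codimension in $C_0[0,x_0]$.

(iii) In either case, $\mathcal{NN}^{g,d}|_{[x_0,1]}$ is dense in $C[x_0,1]$ for every $x_0\in(0,1)$.

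**Corollary 2.2.** The following are equivalent:

(i) $\Sigma(g)=\infty$,

(ii) the constant function $\mathbf 1$ is cyclic for $V$ on $C[0,1]$,

(iii) the generalized eigenfunctions of $V$ span a dense subspace of the complexification of $C_0$.

#### 2.1.1 Examples

**Example 2.3 (Power Behaviour).** Suppose that $g(x)\asymp x^\alpha$ near $0$, where $0<\alpha\le1$. Then the architecture is almost surely universal if $g'(1)\ge\alpha^2$, and almost surely not universal otherwise.

Indeed, $l_n\triangleq-\log g^{-n}(1/2)$ tends to infinity and satisfies $l_n=\alpha l_{n+1}+O(1)$. If $\alpha=1$, then $l_n=O(n)$ and the series converges. If $\alpha<1$, then $\alpha^nl_n=l+O(\alpha^n)$ for some $l$, and $l>0$ because $l_n\to\infty$. Hence $\Sigma(g)$ is comparable to $\sum(\sqrt b/\alpha)^n$.

In particular, under Assumption 1.1, a finite derivative at $0$ always prevents universality.

**Example 2.4.** For $K\ge1$, let $g(x)=K\sqrt x/(1+(K-1)\sqrt x)$. Here $\alpha=1/2$ and $g'(1)=1/(2K)$. The probability of universality is one for $K\le2$ and zero for $K>2$.

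### 2.2 Linearizing the Generator

For each $\kappa>0$, Koenigs' theorem [11, §8] gives a function $X$, analytic near $0$ and real on the real axis, such that
$$X(0)=1,\qquad X'(0)=-\kappa,\qquad X(bt)=g(X(t)).$$
The last identity extends $X$ to a decreasing homeomorphism $[0,\infty]\to[0,1]$. The function $r\triangleq-X'/\kappa$ is positive and continuous on $[0,\infty)$, and $r(0)=1$.

From now on we identify $f$ with $f\circ X$. Thus $C_0=\{f\in C[0,\infty]:f(\infty)=0\}$. We write $\|\cdot\|$ for the supremum norm on $[0,\infty]$ and $\|\cdot\|_m$ for the supremum norm on $[0,\lambda^m]$. Define
$$Tf(t)\triangleq\int_0^{bt}f(s)r(s)\,ds,\qquad T_0f(t)\triangleq\int_0^{bt}f(s)\,ds .$$
Then
$$Vf=\kappa\,Tf(\infty)\,\mathbf 1-\kappa\,Tf. \tag{2.1}$$
Hence $\mathcal P\triangleq\operatorname{span}\{T^n\mathbf 1\}_{n\ge0}$ equals $\operatorname{span}\{V^n\mathbf 1\}_{n\ge 0}$, and $V=-\kappa T$ modulo $\mathcal P$. Put $\mathcal P_0\triangleq\mathcal P\cap C_0$.

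By Lemma A.1, we may fix $\kappa$ so that $r$ is analytic and zero-free on $|t|\le2$ and there is a bounded invertible operator $S$ on $C[0,1]$ with
$$ST_0=TS,\qquad S\mathbf 1=\mathbf 1 . \tag{2.2}$$
Thus, on the $t$-interval $[0,1]$, the space $\mathcal P$ is the image of the polynomials under $S$.

Set $r_j(t)\triangleq r(b^jt)$, $Jh(t)\triangleq\int_0^th$ and $J_jh\triangleq J(r_jh)$. By induction,
$$T^nf=b^{n(n+1)/2}J_1\cdots J_n[f(b^n\,\cdot)]. \tag{2.3}$$
We also put
$$e_n\triangleq J_1\cdots J_n\mathbf 1,\qquad L_m\triangleq-\log X(\lambda^m),\qquad A_m\triangleq1+m+\sum_{j\ge0}(j+1)\|\log r_j\|_m .$$
For $t\le\lambda^m$ and $0\le i\le n$, the definitions give
$$|J_{i+1}\cdots J_nh(t)|\le e^{A_m}\|h\|_m\frac{t^{n-i}}{(n-i)!},\qquad e_n(t)\ge e^{-A_m}\frac{t^n}{n!}. \tag{2.4}$$

**Lemma 2.5.**

(i) The increments $L_{m+1}-L_m$ are positive, eventually non-decreasing, and tend to $\log g'(0+)\in(0,\infty]$.

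(ii) Each $A_m$ is finite. We have $\Sigma(g)<\infty$ if and only if $\sum b^{m/2}L_m<\infty$, and in that case $\sum b^{m/2}A_m<\infty$.

(iii) Let $\mu$ be a measure on $[0,\infty]$ and $\mu_m\triangleq T^{*m}\mu$. Then $\mu_{m+1}$ has density $r(t)\mu_m([\lambda t,\infty])$, and
$$|\mu_m|([t,\infty])\le\|\mu\|\,\kappa^{-m}\prod_{j<m}X(\lambda^jt). \tag{2.5}$$

(iv) $\|T^n\|\le C^ne^{-cn^2}$.

**Proof.** The increment in (i) is $\log(g(x)/x)$ at $x=X(\lambda^{m+1})$, so (i) follows from concavity. In particular, $L_m\ge c(m+1)$.

For small $x$, concavity gives $1\le g'(x)\le g(x)/x$. Since $b\,r(bt)=g'(X(t))r(t)$, for large $t$ we obtain
$$r(t)\le r(bt),\qquad \frac{t\,r(t)}{X(t)}\ge\frac{bt\,r(bt)}{X(bt)} .$$
Hence $cX(t)/t\le r(t)\le C$ for $t\ge1$. Also $|\log r(t)|\le Ct$ for $t\le1$. Therefore $\|\log r_j\|_m$ is at most $CL_{m-j}$ for $j\le m$, and at most $Cb^{j-m}$ for $j>m$. This gives
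$$A_m\le C\sum_{j\le m}(j+1)L_{m-j}.$$
Statement (ii) follows on summing, and on noting that $g^{-n}(1/2)=X(\lambda^nt_*)$ for a fixed $t_*>0$.

The density in (iii) comes from Fubini's theorem. Since $\int_t^\infty r=X(t)/\kappa$, induction gives (2.5).

For (iv), take $\mu=\delta_\infty$ and $m=\lfloor n/2\rfloor$, so that $\|T^n\|=\int T^{n-m}\mathbf 1\,d\mu_m$. On $[0,1]$ the integrand is at most $Cb^{(n-m)^2/2}$, by (2.3) and (2.4). On $[1,\infty]$ use (2.5) and $L_j\ge cj$. ∎

Call $\phi\in C_c^\infty(0,1)$ a *test function* if $\|\phi^{(k)}\|\le C^{k+1}k!^2$ for all $k$. Such Gevrey functions are uniformly dense in $C_c(0,1)$. Let $\mathcal D$ be the span of $\mathbf 1$ and of all $T^j\phi$, where $j\ge0$ and $\phi$ is a test function.

**Lemma 2.6.** The space $\mathcal D$ is dense in $C[0,\infty]$. For each test function $\phi$ there are $\phi_m\in C_c^\infty(0,1)$ with
$$\phi_0=\phi,\qquad T\phi_{m+1}=\phi_m,\qquad \|\phi_m\|\le C^{m+1}m!^3\lambda^{m^2/2}.$$

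**Proof.** Let $\mu$ annihilate $\mathcal D$. Then every $\mu_j$ vanishes on $(0,1)$. By Lemma 2.5(iii), if $\mu_{j+1}$ vanishes on $(0,s)$, then $\mu_j([t,\infty])=0$ for $0<t\le\lambda s$. Iterating gives $\mu([t,\infty])=0$ for every $t>0$. Since $\mu(\mathbf 1)=0$, we have $\mu=0$.

Next, put $\phi_{m+1}(t)\triangleq\lambda\phi_m'(\lambda t)/r(t)$. Then $T\phi_{m+1}=\phi_m$ and
$$\phi_m(b^m\,\cdot)=\lambda^{m(m+1)/2}(r_m^{-1}\partial)\cdots(r_1^{-1}\partial)\phi .$$
Leibniz' rule expands the last expression into at most $m!$ products of derivatives of $\phi,1/r_1,\dots,1/r_m$, of total order $m$. By Cauchy's estimates, each product is at most $C^{m+1}m!^2$. ∎

### 2.3 Universality

**Proposition 2.7.** There is a countable union $\mathcal Z$ of proper closed subspaces of $C_0$ such that, for $f\in C_0\setminus\mathcal Z$, the closed span of $\{V^nf\}_{n\ge0}$ contains $\mathcal P_0$. The closed span of the generalized eigenfunctions of $V$ is the complexification of $\overline{\mathcal P_0}$.

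**Proof.** Put $f_z\triangleq(I+\kappa zT)^{-1}f$ and $\Delta(z)\triangleq\mathbf 1_z(\infty)$. By Lemma 2.5(iv), these are entire functions of order zero, and $\Delta(0)=1$. From (2.1),
$$(I-zV)\mathbf 1_z=\Delta(z)\mathbf 1,\qquad (I-zV)f_z=f+f_z(\infty)\mathbf 1\quad(f\in C_0). \tag{2.6}$$

Suppose that $\mu$ is a measure for which $\mu(\mathbf 1_z)/\Delta(z)$ is entire. This quotient has order zero. It is bounded for $z\le0$, since then $0\le\mathbf 1_z\le\Delta(z)$. By the Phragmén-Lindelöf principle it is constant. Hence $\mu(T^n\mathbf 1)=\mu(\mathbf 1)\,T^n\mathbf 1(\infty)$ for all $n$, and $\mu$ annihilates $\mathcal P_0$.

Let $\mathcal Z$ be the union, over the zeros $z$ of $\Delta$, of the subspaces $\{f\in C_0:f_z(\infty)=0\}$. To see that each is proper, take a complex function $h$ with $h(\infty)=1$ and $\kappa z\,Th(\infty)=-1$. Then $f=h+\kappa zTh$ has $f(\infty)=0$ and $f_z(\infty)=1$, so its real or imaginary part lies outside the subspace.

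Let $f\in C_0\setminus\mathcal Z$, and let $\mu$ annihilate every $V^nf$. By (2.6), for small $z$,
$$\Delta(z)f_z-f_z(\infty)\mathbf 1_z=\Delta(z)\sum_n z^nV^nf .$$
Thus $\Delta(z)\mu(f_z)=f_z(\infty)\mu(\mathbf 1_z)$ for all $z$. Since $\Delta$ and $f_z(\infty)$ have no common zero, $\mu(\mathbf 1_z)/\Delta(z)$ is entire. The first claim follows from the Hahn-Banach theorem.

At a zero of $\Delta$ of multiplicity $k$, differentiating (2.6) shows that the functions $\partial_z^j\mathbf 1_z$, $j<k$, are generalized eigenfunctions. If a complex measure $\mu$ annihilates all of these, then $\mu(\mathbf 1_z)/\Delta(z)$ is entire, so $\mu$ annihilates $\mathcal P_0$ as above. Conversely, $V$ is injective, has range in $C_0$, and is quasinilpotent modulo $\overline{\mathcal P}$. Every generalized eigenfunction therefore lies in the complexification of $\overline{\mathcal P}\cap C_0=\overline{\mathcal P_0}$. ∎

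The next proof transplants Carleman's argument for the Stieltjes moment problem; see [8] for that circle of ideas. We use the Denjoy-Carleman theorem in the following form [8, Chapter IV]. Suppose that $\Theta(s)\triangleq\sup_ks^k/M_k$ satisfies $\int_1^\infty s^{-2}\log\Theta(s)\,ds=\infty$. If $|F^{(k)}|\le C^{k+1}M_k$ on an interval and $F$ vanishes to infinite order at one of its points, then $F$ vanishes on the interval.

**Proposition 2.8.** If $\Sigma(g)=\infty$, then $\mathcal P$ is dense in $C[0,\infty]$.

**Proof.** Let $\mu$ annihilate $\mathcal P$. Then so does every $\mu_m$. By Lemma 2.5, $L_{m+1}-L_m\to\infty$, and
$$|\mu_m|([1,\infty])\le\tau_m\triangleq\|\mu\|\kappa^{-m}\exp\Big(-\sum_{j<m}L_j\Big).$$

*Step 1: a functional that annihilates the ordinary polynomials.* For $\psi\in C^\infty[0,\infty)$, put $D\psi(t)\triangleq\lambda\psi'(\lambda t)$. Then $T_0D\psi=\psi-\psi(0)$ and $D^m\psi=\lambda^{m(m+1)/2}\psi^{(m)}(\lambda^m\cdot)$. Define
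$$\Lambda_m(\psi)\triangleq\int_{[0,1]}SD^m\psi\,d\mu_m .$$
Let $h$ equal $SD^{m+1}\psi$ on $[0,1]$ and $0$ elsewhere, so that $\Lambda_{m+1}(\psi)=\int Th\,d\mu_m$. By (2.2), $Th=SD^m\psi-D^m\psi(0)$ on $[0,1]$. Since $\mu_m(\mathbf 1)=0$,
$$|\Lambda_{m+1}(\psi)-\Lambda_m(\psi)|=\Big|\int_{(1,\infty]}\big(Th+D^m\psi(0)\big)d\mu_m\Big|\le C\tau_m\big(\|D^m\psi\|_0+\|D^{m+1}\psi\|_0\big).$$
Set $\tau_{-1}=L_{-1}=L_{-2}=0$ and
$$\omega_m\triangleq\lambda^{m(m+1)/2}(\tau_m+\tau_{m-1}),\qquad \|\psi\|_*\triangleq\sum_m\omega_m\|\psi^{(m)}\|_m .$$
Whenever $\|\psi\|_*<\infty$, the limit $\Lambda(\psi)\triangleq\lim_m\Lambda_m(\psi)$ exists and $|\Lambda(\psi)|\le C\|\psi\|_*$. It vanishes on polynomials. Since $L_m/m\to\infty$, for every $K>0$ we have
$$\omega_m\le C_K\exp(-Km^2-L_{m-2}). \tag{2.7}$$

*Step 2: $\Lambda$ annihilates $\psi_\xi(t)\triangleq\cos(\xi\sqrt t)$ for every real $\xi$.* Within distance $1$ of $[0,\infty)$ we have $|\operatorname{Im}\sqrt t|\le1$. Cauchy's estimates in $t$ and (2.7) give
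$$\|\partial_\xi^k\psi_\xi\|_*\le e^{|\xi|}\sum_m\omega_m\,m!\,(2\lambda^m)^{k/2}\le C^{k+1}e^{|\xi|}M_k,\qquad M_k\triangleq\sup_{j\ge0}\lambda^{jk/2}e^{-L_j}.$$
Thus $F(\xi)\triangleq\Lambda(\psi_\xi)$ is smooth and obeys the same bounds. It vanishes to infinite order at $0$, because $\partial_\xi^k\psi_\xi|_{\xi=0}$ is a polynomial.

Put $\sigma=2(L_{m+1}-L_m)/\log\lambda$. For large $m$, Lemma 2.5(i) shows that $\lambda^{j\sigma/2}e^{-L_j}$ is largest at $j=m$. Taking $k=\lfloor\sigma\rfloor$ gives $\Theta(\lambda^{m/2})\ge\lambda^{-m/2}e^{L_m}$. Since $\Theta$ is non-decreasing and $\sum b^{m/2}L_m=\infty$, the Denjoy-Carleman theorem yields $F\equiv0$.

*Step 3: $\Lambda$ annihilates every $\psi$ that satisfies*
$$\|\psi^{(k)}\|_m\le Ce^{C(k+m)^2}\qquad(k,m\ge0). \tag{2.8}$$
Suppose first that $\psi$ has compact support. The $k$-th derivative of the even function $w\mapsto\psi(w^2)$ is bounded by $Ce^{Ck^2}$. Fourier inversion therefore gives $\psi=\int a(\xi)\psi_\xi\,d\xi$, with $\int|a(\xi)|\xi^{2m}d\xi\le Ce^{Cm^2}$. The identity $\psi_1'(t)=-\frac12\int_0^1\psi_1(s^2t)\,ds$ shows by induction that $|\psi_\xi^{(m)}|\le\xi^{2m}$ on $[0,\infty)$. Hence $\int|a(\xi)|\,\|\psi_\xi\|_*\,d\xi<\infty$ by (2.7), and Fubini's theorem gives $\Lambda(\psi)=0$.

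In general, take a compactly supported Gevrey function $\chi$ equal to $1$ on $[0,1]$. The functions $\psi\,\chi(b^j\cdot)$ satisfy (2.8) uniformly in $j$ and agree with $\psi$ on $[0,\lambda^j]$. By (2.7), they converge to $\psi$ in $\|\cdot\|_*$.

*Step 4: conclusion.* Let $\phi$ be a test function. Note that $T_0$ maps $C[0,s]$ into $C[0,\lambda s]$. Define
$$\psi\triangleq T_0^mS^{-1}\phi_m\quad\text{on }[0,\lambda^m].$$
These definitions are consistent, since $T_0S^{-1}\phi_{m+1}=S^{-1}\phi_m$ on $[0,1]$. The function $\psi$ is smooth and vanishes to infinite order at $0$. Moreover $\|\psi^{(n)}\|_n\le C\|\phi_n\|$. Integrating $m$ times gives $\|\psi^{(k)}\|_m\le C\lambda^{m^2}\|\phi_{k+m}\|$, so (2.8) holds by Lemma 2.6.

Now $\Lambda_m(\psi)=\int\phi_m\,d\mu_m=\mu(\phi)$ for every $m$, whence $\mu(\phi)=0$. The same argument applies to each $\mu_j$. Thus $\mu$ annihilates $\mathcal D$, and $\mu=0$. ∎

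**Proof of Theorem 2.1(i) and (iii).** Proper closed subspaces of $C_0$ have Wiener measure zero. By Proposition 2.7, the closure of $\mathcal{NN}^{g,d}$ almost surely contains $\mathcal P_0$. Proposition 2.8 then gives (i).

For (iii), let $\mu$ annihilate $\mathcal P_0$ and be supported in $[0,Y]$, where $0<Y<\infty$. Then $\mu(e_n)=\mu(\mathbf 1)e_n(\infty)$. The $e_n$ are non-decreasing, and (2.4) gives $e_n(Y)/e_n(2Y)\to0$. Hence $\mu(\mathbf 1)=0$, so $\mu$ annihilates $\mathcal P$. For large $m$, the measure $\mu_m$ is supported in $[0,1]$, where $\mathcal P$ is dense by (2.2). Thus $\mu_m=0$ for large $m$. It follows that $\mu(T^j\phi)=\mu_m(\phi_{m-j})=0$ for every $j$ and every test function $\phi$. By Lemma 2.6, $\mu=0$. ∎

## 3 A Converse to the Universality Theorem

In this section $\Sigma(g)<\infty$. In the coordinate $t$, put
$$\beta(t)\triangleq B_{X(t)}-B_1,\qquad \beta_n\triangleq J_1\cdots J_n[\beta(b^n\cdot)].$$
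By (2.1) and (2.3), $\mathcal{NN}^{g,d}$ is contained in the space $\mathcal Y$ of finite sums
$$f=\sum_n(a_ne_n+c_n\cdot\beta_n),\qquad a_n\in\mathbb R,\ c_n\in\mathbb R^d. \tag{3.1}$$
We will show that $\|f\|\le1$ forces the coefficients to decay at a fixed rate. Constants may now depend on $g$, $d$ and the sample path.

### 3.1 The Probabilistic Estimate

On an interval $[bY,Y]$, and modulo $\mathcal P$, different layers of the network depend on disjoint pieces of the Brownian path. This lets us bound the distance from one layer to the span of the others, in the manner familiar from random matrix theory [13].

**Lemma 3.1.** Almost surely there is a constant $C$ with the following property. For all $m\ge0$ and $0\le n<N$, and every sum (3.1) involving only indices less than $N$,
$$|c_n|\le e^{CA_m}N^4\,(CN/\lambda^m)^n\,\|f\|_m .$$

**Proof.** Let $I=[\lambda^{m-1},\lambda^m]$, and let $\mathsf J$ denote integration from the left endpoint of $I$. On $I$, define
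$$Z_n\triangleq\mathsf Jr_1\cdots\mathsf Jr_n\big[\beta(b^n\cdot)-\beta(b^n\lambda^{m-1})\big].$$
Each coordinate of $\beta_n-Z_n$ is annihilated by $\partial(r_n^{-1}\partial)\cdots(r_1^{-1}\partial)$, so it lies in the span of $e_0,\dots,e_n$ on $I$.

The intervals $b^nI$ have disjoint interiors. Hence the coordinates $Z_n^i$ are independent centred Gaussian vectors in $L^2(I)$. The increments of $\beta^i(b^n\cdot)$ have variance $\kappa b^nr_n(t)\,dt$, so $Z_n^i$ has covariance $Q_nQ_n^*$, where
$$Q_n=\sqrt{\kappa b^n}\;\mathsf Jr_1\cdots\mathsf Jr_n\,\mathsf J\sqrt{r_n}.$$
Put $\nu=(d+1)N$. By Lemma A.2, the $(\nu+1)$-st singular value $s$ of $Q_n$ satisfies
$$s\ge\sqrt{\kappa b^n}\,e^{-6A_m}\Big(\frac{|I|}{\pi(2d+3)N}\Big)^{n+1}.$$

Let $\mathcal W\subset L^2(I)$ be spanned by the $e_k$ and the $Z_k^j$ with $k<N$, omitting $Z_n^i$. It is independent of $Z_n^i$ and has dimension at most $\nu$. Conditionally on $\mathcal W$, there is a unit vector $h\perp\mathcal W$ with $\|Q_n^*h\|_{L^2}\ge s$. The Gaussian variable $\langle Z^i_n,h\rangle$ has standard deviation at least $s$, so
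$$\mathbb P\big(\operatorname{dist}(Z_n^i,\mathcal W)\le\varepsilon(m+1)^{-2}N^{-3}s\big)\le\varepsilon(m+1)^{-2}N^{-3}.$$
The sum over $m,N,n,i$ is at most $3d\varepsilon$. Thus, almost surely, there is an $\varepsilon>0$ for which none of these events occurs. The claim follows from
$$|c_n^i|\operatorname{dist}(Z_n^i,\mathcal W)\le|I|^{1/2}\|f\|_m,$$
together with $|I|=(1-b)\lambda^m$ and $A_m\ge m+1$. ∎

### 3.2 Failure of Universality

Fix a sample path for which Lemma 3.1 holds. Say that the sum (3.1) has *type* $u$ if
$$|a_n|,\ |c_n|\le e^u\,u^{2n}/n!\qquad(n\ge0).$$

**Proposition 3.2.** There is $u_0\ge1$ such that every sum (3.1) with $\|f\|\le1$ and of type $u\ge u_0$ also has type $u/2$.

**Proof.** Let $u\ge1$. All constants below are independent of $f,u,m,n$. For $m\ge0$, set
$$w_m\triangleq\lambda^{m/2},\qquad N\triangleq\lceil8uw_m\rceil,\qquad M\triangleq m+\lceil\sqrt N\rceil,\qquad E\triangleq A_m+N^{2/3}.$$
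Note that $m\le C\log N$ and $M\le C\sqrt N$.

*Step 1: a first bound on $c_n$.* For $n\ge N$, the type condition gives
$$|a_n|,\ |c_n|\le e^u(e/8)^n(u/w_m)^n\le(u/w_m)^n .$$
Since $\sum_{n\ge N}(uw_m)^n/n!\le1$, estimate (2.4) shows that these terms contribute at most $Ce^{A_m}$ on $[0,\lambda^m]$. Apply Lemma 3.1 to the remaining terms. For some $C_1\ge1$, we obtain
$$|c_n|\le e^{CE}(C_1u/w_m)^n\qquad(n\ge0). \tag{3.2}$$
As $M\log N\le CE$, it follows that
$$\sum_{n<M}|c_n|\lambda^{mn}\le e^{CE}. \tag{3.3}$$

*Step 2: generalized derivatives.* For $0\le j\le M$, put
$$F_j\triangleq\sum_{n\ge j}a_nJ_{j+1}\cdots J_n\mathbf 1+\sum_{n\ge M}c_n\cdot J_{j+1}\cdots J_n[\beta(b^n\cdot)],$$
so that $F_{j-1}'=r_jF_j$. Let
$$y_j\triangleq\log\max(1,\|F_0\|_m,\dots,\|F_j\|_m),\qquad \theta_j\triangleq\|\log r_j\|_m .$$
Since $F_0=f-\sum_{n<M}c_n\cdot\beta_n$, estimate (3.3) gives $y_0\le CE$. The type condition and (2.4) give $\|F_j\|_m\le Ce^{A_m+u}u^{2j}e^{2uw_m}$, so $y_M\le A_m+CN$.

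For $0<j<M$ and $0<h\le1$, the mean value theorem on subintervals of length $h$ yields
$$\|F_j\|_m\le 2h^{-1}e^{\theta_j}\|F_{j-1}\|_m+h\,e^{\theta_{j+1}}\|F_{j+1}\|_m .$$
Choose $h=e^{(y_{j-1}-y_{j+1})/2}$. Since $y_j$ is non-decreasing, we get
$$y_j\le\tfrac12(y_{j-1}+y_{j+1})+\epsilon_j,\qquad \epsilon_j\triangleq\log3+\theta_j+\theta_{j+1}.$$
Thus $k\mapsto y_k-2\sum_{0<j<M}\min(j,k)\epsilon_j$ is convex on $\{0,\dots,M\}$. Consequently,
$$y_m\le y_0+\frac mM\,y_M+CmM+4A_m\le CE. \tag{3.4}$$

*Step 3: transfer to ordinary polynomials.* Let $\tilde\beta$ equal $S^{-1}\beta$ on $[0,1]$ and $0$ elsewhere. It is bounded. Define
$$p(t)\triangleq\sum_na_n\frac{t^n}{n!},\qquad\tilde\beta_n\triangleq J^n[\tilde\beta(b^n\cdot)],\qquad \tilde f\triangleq p+\sum_nc_n\cdot\tilde\beta_n,\qquad\tilde F\triangleq p+\sum_{n\ge M}c_n\cdot\tilde\beta_n .$$
For $n\ge m$, rescaling and (2.3) give
$$\big(J_{m+1}\cdots J_n[h(b^n\cdot)]\big)(\lambda^mt)=\gamma_{m,n}T^{n-m}h(t),$$
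where $\gamma_{m,n}$ does not depend on $r$. The same identity therefore holds with $J$ and $T_0$ in place of $J_j$ and $T$. By (2.2),
$$F_m(\lambda^m\cdot)=S\big[\tilde F^{(m)}(\lambda^m\cdot)\big]\quad\text{on }[0,1].$$
Hence $\|\tilde F^{(m)}\|_m\le Ce^{y_m}$. Also $\tilde F^{(k)}(0)=a_k=F_k(0)$ for $k<m$. Taylor's formula, (3.4) and $m^2\le CE$ give $\|\tilde F\|_m\le e^{CE}$. By (3.3), $\|\tilde f\|_m\le e^{CE}$.

For $w\ge0$, let $H(w)\triangleq C_2(A_m+w_m^{2/3})$, where $m$ is the least index with $w_m\ge w$. If the constant $C_2\ge1$ is large enough, we have proved that
$$|\tilde f(w^2)|\le e^{u^{2/3}H(w)},\qquad |c_n|\le e^{u^{2/3}H(w)}(C_1u/w)^n\qquad(w>0,\ n\ge0). \tag{3.5}$$
The function $H$ is non-decreasing and independent of $f$ and $u$. By Lemma 2.5(ii),
$$\int_1^\infty H(w)w^{-2}\,dw<\infty. \tag{3.6}$$
In particular, $w^{2/3}\le H(w)\le C(1+w)$.

*Step 4: improving the bound on $c_n$.* In (3.5), take $w=8C_1n/u$ if $n\ge1$, and $w=1$ if $n=0$. For large $u$,
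$$|c_n|\le e^{Cu^{2/3}+Cnu^{-1/3}}\,2^{-n}\frac{(u/2)^{2n}}{n!}\le e^{u/2}\frac{(u/2)^{2n}}{n!}.$$

*Step 5: bounding $p$ on the negative axis.* We use an outer function, as in the classical treatment of weighted polynomial approximation [8, Chapter VI]. An additional oscillating factor will control the Brownian terms.

Put $\eta\triangleq u/15$ and $K\triangleq60C_1$. By (3.5),
$$|\tilde f(w^2)|\le e^{u^{2/3}H(Kw)},\qquad|c_n|\le e^{u^{2/3}H(Kw)}\Big(\frac{\eta}{4w}\Big)^n\qquad(w>0). \tag{3.7}$$
Let $H_1(w)\triangleq H(Kw)+2\log(1+w)$. For $\operatorname{Im}w\ge0$, write $z=1-iw$ and define
$$\Psi(w)\triangleq4\sum_{j\ge0}H_1(2^{j+1})\frac z{z+2^j},\qquad G(w)\triangleq\exp\big(i\eta w-u^{2/3}\Psi(w)\big).$$
By (3.6), $\Psi$ is analytic on the closed half-plane and $|\Psi(w)|\le C(1+|w|)$. Each fraction has non-negative real part, which is at least $1/4$ when $2^j\le|z|$. Since $|z|\ge\max(1,|w|)$, we get $\operatorname{Re}\Psi(w)\ge H_1(|w|)$. Therefore
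$$|G(w)|\le(1+|w|)^{-2}\exp\big(-\eta\operatorname{Im}w-u^{2/3}H(K|w|)\big). \tag{3.8}$$
In particular, $G$ decays faster than every power of $|w|$. As all sums over $n$ are finite, this justifies the contour shifts and interchanges below.

Let $y>0$. Cauchy's formula and the symmetry $G(-\bar w)=\overline{G(w)}$ give
$$|p(-y^2)G(iy)|\le\frac1\pi\Big|\int_0^\infty\frac{p(w^2)G(w)}{w-iy}\,dw\Big| .$$
Substitute $p=\tilde f-\sum c_n\cdot\tilde\beta_n$. By (3.7) and (3.8), the terms $\tilde f$ and $c_0\cdot\tilde\beta_0$ contribute at most $C/y$. For $n\ge1$,
$$\int_0^\infty\frac{\tilde\beta_n(w^2)G(w)}{w-iy}\,dw=\int_0^\infty2v\,\tilde\beta(b^nv^2)\int_v^\infty\frac{(w^2-v^2)^{n-1}}{(n-1)!}\,\frac{G(w)}{w-iy}\,dw\,dv .$$
Rotate the inner path to $w=v+se^{i\pi/4}$, $s\ge0$. No pole is crossed. On the new path, $|w-iy|\ge y/\sqrt2$, $|w|\ge v$ and $|w^2-v^2|\le2s|w|$. Applying (3.7) at $|w|$,
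$$\sum_{n\ge1}|c_n|\frac{|w^2-v^2|^{n-1}}{(n-1)!}\le e^{u^{2/3}H(K|w|)}\,\frac\eta{4|w|}\,e^{\eta s/2}.$$
Since $1/\sqrt2-1/2>1/5$, estimate (3.8) bounds the total contribution of these terms by
$$\frac Cy\int_0^\infty\!\!\int_0^\infty\eta\,e^{-\eta s/5}(1+v)^{-2}\,ds\,dv\le\frac Cy .$$
We conclude that $|y\,p(-y^2)|\le C\exp\big(\eta y+Cu^{2/3}(1+y)\big)$.

*Step 6: improving the bound on $a_n$.* Since $|\tilde\beta_n(t)|\le Ct^n/n!$, estimate (3.7) gives $|p(w^2)|\le C\exp(u^{2/3}H(Kw)+\eta w/4)$ for $w>0$. Thus, for large $u$,
$$|w\,p(w^2)|\le e^{2\eta(1+|w|)}$$
on both coordinate axes. Apply the maximum principle to $w\,p(w^2)e^{-2\eta(1-i)w}$ in the first quadrant, and use symmetry. This gives $|w\,p(w^2)|\le e^{2\eta(1+\sqrt2|w|)}$ on $\mathbb C$. Applying the maximum principle also in the unit disc, we obtain
$$|p(w^2)|\le e^{5\eta(1+|w|)}=e^{u(1+|w|)/3}\qquad(w\in\mathbb C).$$
Hence $|a_0|\le e^{u/3}$. For $n\ge1$, Cauchy's estimate on the circle $|t|=(6n/u)^2$ gives
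$$|a_n|\le n!\,e^{u/3}\Big(\frac{eu}{6n}\Big)^{2n}\le e^{u/2}\frac{(u/2)^{2n}}{n!}.$$
Together with Step 4, this proves the proposition. ∎

**Proof of Theorem 2.1(ii).** Every finite sum (3.1) has some type. By repeated use of Proposition 3.2, every such sum with $\|f\|\le1$ has type $u_0$. By (2.4), its $n$-th term is bounded on $[0,\lambda^m]$ by
$$Ce^{A_m+u_0}(u_0^2\lambda^m)^n/n!^2 .$$
These bounds are summable, and each term ranges over a finite-dimensional space. Hence restriction from $\overline{\mathcal Y}$ to $C[0,Y]$ is a compact operator for every finite $Y$.

Let $X(Y)=x_0$. Since
$$\|f\|\le\sup_{[Y,\infty]}|f|+\sup_{[0,Y]}|f|,$$
restriction from $\overline{\mathcal Y}$ to $C[Y,\infty]$ is bounded below up to a compact operator. Its range $\mathcal R$ is therefore closed. By the open mapping theorem, restriction from $\mathcal R$ to $C[Y,Y+1]$ is compact. If $\mathcal R$ had finite codimension, restriction from $C[Y,\infty]$ onto $C[Y,Y+1]$ would also be compact, which is false. Since $\mathcal R$ contains the restrictions of all networks, (ii) follows. ∎

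**Proof of Corollary 2.2.** Statement (ii) says that $\mathcal P$ is dense, or equivalently that $\mathcal P_0$ is dense in $C_0$. It is equivalent to (iii) by Proposition 2.7, and it follows from (i) by Proposition 2.8. If (i) fails, the preceding proof shows that $\mathcal P\subseteq\mathcal Y$ is not dense. ∎

## 4 Universal Approximation Capabilities of Generically Activated Architectures

The failure in Theorem 2.1(ii) often cannot be attributed to the generator. The following argument is modelled on Salas' supercyclicity criterion [14]; compare [12].

**Theorem 4.1.** If $g'(0+)\,g'(1)>1$, then the cyclic vectors of $V$ form a residual subset of $C_0$.

**Proof.** For $h\in\mathcal D$ and $\varepsilon>0$, consider the open set
$$O_{h,\varepsilon}\triangleq\big\{f\in C_0:\operatorname{dist}\big(h,\ \mathcal P+\operatorname{span}\{T^nf\}_{n\ge0}\big)<\varepsilon\big\}.$$
We show that it is dense. Fix $\lambda<\rho_1<\rho_2<g'(0+)$. Let $f\in C_0$ be constant near $t=0$; such functions are dense. By (2.5) and Lemma 2.5(i),
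$$\operatorname{dist}(T^nf,\mathcal P)\le\|T^n(f-f(0))\|\le C^n\rho_2^{-n^2/2}\qquad(n\ge1).$$
By Lemma 2.6, for large $n$ there is $h_n\in C_0$ with $T^nh_n-h\in\mathcal P$ and $\|h_n\|\le C^nn!^3\lambda^{n^2/2}$. Put $f_n\triangleq f+\rho_1^{-n^2/2}h_n$. Then $f_n\to f$, and
$$\operatorname{dist}\big(\rho_1^{n^2/2}T^nf_n-h,\ \mathcal P\big)\to0.$$
Hence $f_n\in O_{h,\varepsilon}$ for large $n$.

Intersect these sets over a countable dense family of $h$ and over rational $\varepsilon$, and remove the meagre set $\mathcal Z$. For $f$ in the resulting residual set, $\mathcal P_0+\operatorname{span}\{V^nf\}$ is dense in $C_0$. By Proposition 2.7, $f$ is cyclic. ∎

**Corollary 4.2.** Suppose that $g(x)\asymp x^\alpha$ near $0$, with $\alpha<1$ and $g'(1)<\alpha^2$. Then the activation functions that yield a universal approximator form a residual set of Wiener measure zero.

**Proof.** Here $g'(0+)=\infty$. Combine Theorem 4.1 with Example 2.3. ∎

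**Remark 4.3.** Category and measure are also known to disagree for hypercyclic vectors, for instance those of weighted shifts; see [2]. In Corollary 4.2 they disagree even though all linear combinations of the orbit are allowed.

## 5 Conclusion

Under Assumption 1.1, Theorem 2.1 determined the probability that a Brownian-Volterra architecture is universal. It is one when $\Sigma(g)$ diverges and zero when $\Sigma(g)$ converges, although approximation away from the origin is always possible. By Corollary 2.2, the same series decides the cyclicity of the constant function and the completeness of the generalized eigenfunctions. Thus finitely many Brownian activation functions succeed exactly when the constant activation function already does, while Corollary 4.2 showed that a generic one can do strictly better.

Our argument does not cover the cases $g'(1)\in\{0,1\}$, or maps that are not analytic at $1$.

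## A Technical Lemmas

The first lemma uses the classical method of transformation operators; see [10].

**Lemma A.1.** For small $\kappa$, the function $r$ is analytic and zero-free on $|t|\le2$, and there is a bounded invertible operator $S$ on $C[0,1]$ satisfying (2.2).

**Proof.** It suffices to take $\kappa=1$ and construct $S$ on $C[0,\tau]$ for all small $\tau$. Passing to $\kappa=\tau$ then rescales this interval to $[0,1]$ and multiplies $T$ and $T_0$ by the same constant.

The function $R(t)\triangleq\prod_{j\ge1}r(b^jt)$ is analytic near $0$, with $R(0)=1$ and $R(t)=r(bt)R(bt)$. Write $q\triangleq R'/R=\sum q_jt^j$. We look for an intertwining operator of the form
$$S_1f(t)\triangleq R(t)\Big(f(t)+\int_0^tk(t,s)f(s)\,ds\Big).$$
Let $F=T_0f$, so that $F'(t)=bf(bt)$. Differentiation and integration by parts give
$$(TS_1f)'/R=F'+b\,k(bt,bt)F-b^2\int_0^t(\partial_2k)(bt,bs)F(s)\,ds,$$
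$$(S_1F)'/R=F'+\big(q+k(t,t)\big)F+\int_0^t\big(\partial_1k(t,s)+q(t)k(t,s)\big)F(s)\,ds .$$
Both $TS_1f$ and $S_1F$ vanish at $0$. Write $k=\sum k_n$, with $k_n$ a homogeneous polynomial of degree $n$, and put $\rho=b^{n+1}$. Then $TS_1=S_1T_0$ holds provided that, for all $n$,
$$(\partial_1+\rho\,\partial_2)k_n=-\sum_{j<n}q_jt^jk_{n-1-j},\qquad k_n(t,t)=-\frac{q_nt^n}{1-\rho}.$$
These equations determine $k_n$ recursively, by integration along the segment from $(v,v)$ to $(t,s)$, where $v=(s-\rho t)/(1-\rho)$.

For $(t,s)$ in the unit bidisc, this segment stays in the bidisc of radius $(1+\rho)/(1-\rho)$. The $n$-th power of this radius is bounded in $n$. Hence the maxima $K_n$ of $|k_n|$ on the unit bidisc satisfy
$$K_n\le C|q_n|+C\sum_{j<n}|q_j|K_{n-1-j}.$$
They are dominated by the Taylor coefficients of $C\hat q(z)/(1-Cz\hat q(z))$, where $\hat q(z)=\sum|q_j|z^j$. Thus $k$ is analytic near the origin.

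For small $\tau$, the Neumann series shows that $S_1$ is invertible on $C[0,\tau]$. It also shows that $S_1^{-1}\mathbf 1=\sum\gamma_nt^n$ is analytic near $0$, with $\gamma_0=1$. The operator $T_0$ is positive and $T_0^n\mathbf 1=b^{n(n+1)/2}t^n/n!$. Therefore
$$S_2\triangleq\sum_n\gamma_n\,n!\,b^{-n(n+1)/2}\,T_0^n$$
satisfies $\|S_2-I\|\le\sum_{n\ge1}|\gamma_n|\tau^n<1$ for small $\tau$. It commutes with $T_0$, and $S_2\mathbf 1=S_1^{-1}\mathbf 1$. Take $S\triangleq S_1S_2$. ∎

The second lemma rests on the total positivity of integration; see [7]. We write $s_1\ge s_2\ge\cdots$ for singular values.

**Lemma A.2.** Let $\mathsf J$ be integration from the left endpoint on $L^2(I)$, where $I$ is a bounded interval. Let $v_1,\dots,v_k$ be positive functions with $\sum_j\sup_I|\log v_j|\le A$, and put $Q\triangleq\mathsf Jv_1\cdots\mathsf Jv_k$. Then, for every $\nu\ge1$,
$$s_{\nu+1}(Q)\ge e^{-3A}\Big(\frac{|I|}{\pi(2\nu+k)}\Big)^k .$$

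**Proof.** Identify $\wedge^lL^2(I)$ with $L^2$ of the simplex $\{t_1<\dots<t_l\}$. The kernel of $\wedge^l\mathsf J$ is $\det[\mathbf 1_{s_j<t_i}]$. Almost everywhere, this is the indicator of $s_1<t_1<\dots<s_l<t_l$, so it is non-negative. The operator $\wedge^lv_j$ is multiplication by $\prod_iv_j(t_i)$. Comparing non-negative kernels gives
$$e^{-lA}\|\wedge^l\mathsf J^k\|\le\|\wedge^lQ\|\le e^{lA}\|\wedge^l\mathsf J^k\| .$$
Recall that $\|\wedge^lQ\|=s_1(Q)\cdots s_l(Q)$. Taking $l=2\nu$ and $l=\nu$ and dividing, we obtain
$$s_{\nu+1}(Q)^\nu\ge\prod_{\nu<i\le2\nu}s_i(Q)\ge e^{-3\nu A}\,s_{2\nu}(\mathsf J^k)^\nu .$$

To bound the last factor, rescale so that $I=[0,\pi]$. The functions
$$h(t)=\sin^kt\sum_{0\le i<2\nu}\gamma_i\cos it$$
form a space of dimension $2\nu$, and each satisfies $h=\mathsf J^kh^{(k)}$. Each is an even or odd trigonometric polynomial of degree less than $2\nu+k$. Parseval's identity gives $\|h^{(k)}\|_{L^2(I)}\le(2\nu+k)^k\|h\|_{L^2(I)}$. By the min-max principle, $s_{2\nu}(\mathsf J^k)\ge(2\nu+k)^{-k}$. ∎
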